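# Output-sensitive dual algorithms for shortest path reoptimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a shortest path tree in a digraph with n nodes, m arcs, real costs and no negative cycle, we want a shortest path tree for another origin. Nguyen, Pallottino and Scutellà solve this problem in O(mn) time, or in O(n²) time with a relaxed algorithm. We bound the work in terms of the number k of old tree arcs that the new distances force out of the tree.

Without preprocessing, O(m + k log(k+1)) time suffices. This is linear whenever k = O(m/log m). If all cycles have positive cost and the old tree is preprocessed once, the changes to that tree can be found for any origin in O(k² log(2 + m/k²)) time after O(m log n) preprocessing, or in O(k²) time after O(m^{1+ε}) preprocessing. The algorithms are deterministic, and they extend to simultaneous cost increases. For that extension, the exponent 2 is optimal under the online matrix–vector conjecture.

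## 1 Reoptimization and the size of the change

Transportation models often require shortest path trees from many origins, and these trees may share most of their arcs. The dual algorithms of Florian, Nguyen and Pallottino (1981) and Gallo and Pallottino (1982) exploit this by moving whole subtrees from the old tree to the new one. Nguyen, Pallottino and Scutellà (1999) give conditions under which several subtrees can move together. Their Theorem 2 bounds the running time by O(mn), and they describe relaxations that take O(n²) time.

Better worst-case bounds come from running a general algorithm on the reduced costs:

- O(m + n log n), by Fredman and Tarjan (1987);
- O(m log^{2/3} n), by Duan et al. (2025);
- O(m√(log n) + √(mn log n log log n)), by Duan et al. (2026);
- O(n√(log n)(log log n)^{1/4}) when m = O(n), by Grishin and Zabokritskiy (2026).

None of these bounds decreases when the two trees are similar. Algorithms for cost changes, such as those of Narváez, Siu and Tzeng (2001) and Li and Li (2019), do adapt to the change, but they visit every node whose distance is affected. Moving one subtree can affect almost all nodes.

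The closest bounds in terms of tree changes come from simplex pivoting. Eppstein (2000) executes a dual pivot in O(√m) time, so k pivots cost O(k√m) once his structure is built. A pivot costs O(log n) in planar graphs (Klein, 2005), and O(g log n) in graphs embedded with genus g (Cabello, Chambers and Erickson, 2013).

We show that n can be replaced by k in both classical bounds, O(m + n log n) and O(n²).

- **Theorem 1** gives O(m + k log(k+1)), with the same input and assumptions as Nguyen, Pallottino and Scutellà. This is never worse than the Fredman–Tarjan bound. On sparse graphs, it improves on all four bounds listed above whenever k = O(n/√(log n)).
- **Theorem 2** gives O(k²) after O(m^{1+ε}) preprocessing, and O(k² log(2 + m/k²)) after O(m log n) preprocessing. It requires positive cycle costs, and it measures every request against the same preprocessed tree. For k = o(√m), both bounds are o(k√m), and hence sublinear.

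These results do not improve the worst case over all k. When k = Θ(n) and the graph is sparse, the recent general algorithms remain faster.

## 2 The reoptimization problem

### 2.1 Trees and reduced costs

Let G = (N, A) be a strongly connected simple digraph with n ≥ 2 nodes, m arcs, real costs c_ij and no negative cycle. Additions, subtractions and comparisons of reals take unit time, as do the usual operations on O(log n)-bit integers.

We are given a shortest path tree T_r rooted at r, with predecessor function p. Let N(w) be the node set of its subtree rooted at w, and let π_i be the distance from r to i. The *reduced costs*

$$\bar c_{ij}=c_{ij}+\pi_i-\pi_j$$

are nonnegative, and they vanish on T_r.

A *request* specifies an origin s and a set of f ≥ 0 *raised* arcs, each with a new, larger, finite cost. The problem of Nguyen, Pallottino and Scutellà is the case f = 0.

Let c̄′ be the reduced costs computed from the new costs and the same π. Let the *label* λ_v be the minimum c̄′-cost of a path from s to v. The new distance from s to v is then

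$$\lambda_v+\pi_v-\pi_s. \tag{1}$$

### 2.2 Lost arcs and top nodes

An arc (i, j) is *tight* if λ_i + c̄′_ij = λ_j. A spanning tree directed away from s is a shortest path tree exactly when all its arcs are tight.

**Definition 1:** An arc of T_r is *lost* if it is not tight. We write k for the number of lost arcs, and set

$$\kappa=k+f+1.$$

Every correct answer must drop all k lost arcs, however ties are broken. The algorithms do not know k in advance.

Let T° be the forest obtained by deleting the raised arcs from T_r. Let D(w) be the set of descendants of w in T°, including w. The arcs of T° have c̄′ = 0, so

$$\lambda_v\le\lambda_w\qquad\text{for all }v\in D(w). \tag{2}$$

**Definition 2:** A *top node* is a root of T° or the head of a lost arc.

There are at most κ top nodes.

Both algorithms grow a set S of nodes whose labels are known. The remaining nodes are *external*, and an arc from S to an external node is a *border arc*.

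## 3 Two output-sensitive dual algorithms

### 3.1 Structural properties

**Property 1:** Suppose that all cycles have positive cost. Then any choice of one tight arc entering each node other than s is a shortest path tree. In particular, some shortest path tree drops only the k lost arcs.

*Proof:* The reduced costs along a cycle of tight arcs sum to zero, and so do its actual costs. Hence there is no such cycle, and following the chosen arcs backwards always ends at s.

Every node is reached from s by a tight path. Thus every node other than s has a tight entering arc, while s has none. We may therefore keep all the tight arcs of T_r and complete the choice arbitrarily. ♦

The next property describes the nodes that share a label.

**Property 2:** If λ_v = x, then v ∈ D(w) for some top node w with λ_w = x.

*Proof:* Starting at v, climb in T° as long as the entering arc exists and is tight. The label stays constant, and the climb stops at a top node. ♦

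Ties can make the classical dual iteration move many subtrees unnecessarily. We prevent this with an ordering that does not depend on the request.

Suppose that all cycles have positive cost before the request. The arcs with c̄ = 0 then form an acyclic graph. Fix a topological numbering θ of this graph. Since c̄′ ≥ c̄ ≥ 0, θ also increases along every arc with c̄′ = 0.

Start with S = D(s), giving all these nodes label 0. Repeat the following until S = N.

**Ordered iteration**

- Select a border arc (v, w) that lexicographically minimizes (λ_v + c̄′_vw, θ(w)). Let Δ = λ_v + c̄′_vw.
- Give label Δ to the nodes of D(w) \ S, and add them to S.

We say that w is *hung* in this iteration, and that s is hung at the start.

**Property 3:** If all cycles have positive cost, then the ordered iterations assign correct labels, and every selected arc is tight. The hung nodes are exactly the top nodes.

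*Proof:* The initial labels are correct by (2), and S is always closed under descendants in T°.

Consider an iteration. A shortest path from s to an external node j uses some border arc (i, i′), so

$$\lambda_j\ge\lambda_i+\bar c'_{ii'}\ge\Delta. \tag{3}$$

On the other hand, λ_w ≤ Δ. By (2), all external nodes of D(w) have label Δ. In particular, (v, w) is tight.

Suppose that w is not a top node. Then (p(w), w) is a tight arc of T°, so λ_{p(w)} = Δ. The node p(w) is external, because S is closed under descendants. Apply (3) with j = p(w). Both inequalities are equalities, so the rest of the path, from i′ to p(w), has zero reduced cost. Hence

$$\theta(i')\le\theta(p(w))<\theta(w),$$

which contradicts the selection of (v, w). The origin s is also a top node, since no tight arc enters it.

Conversely, suppose that j enters S as a proper descendant of a hung node. By closure under descendants, its predecessor in T° was also external. The predecessor therefore enters S at the same time and receives the same label. Thus j is not a top node. ♦

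For example, let T_r have root 1 and arcs (1,2), (2,3), (2,4), (1,5), (5,6). Let the other arcs be (3,6), (4,5), (6,1), with reduced costs 2, 2, 1. For s = 2 and f = 0 the computation is:

| hung node | selected arc | label | nodes added to S |
|---|---|---|---|
| 2 | none | 0 | 2, 3, 4 |
| 5 | (4,5) | 2 | 5, 6 |
| 1 | (6,1) | 3 | 1 |

The lost arcs are (1,2) and (1,5). The tie between (3,6) and (4,5) is resolved by θ(5) < θ(6). With many copies of node 6, the opposite choice could cause Ω(n) iterations, although k = 2.

### 3.2 The algorithm without preprocessing

This algorithm allows cycles of zero cost. It uses the familiar device of grouping heap items into blocks of logarithmic size. Here the blocks follow the old tree, so that Property 2 limits the number of heap deletions.

Number the nodes in preorder of T°, which makes every D(w) an interval. Divide this order into *blocks* of b = ⌈log₂ n⌉ consecutive nodes, the last one possibly shorter.

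Initially S is empty, δ_s = 0, and δ_j = ∞ for j ≠ s. Afterwards, for each external node j, we maintain

$$\delta_j=\min\{\lambda_i+\bar c'_{ij} : (i,j)\in A,\ i\in S\}.$$

A Fibonacci heap (Fredman and Tarjan, 1987) holds the blocks that contain external nodes. The key of a block is the smallest δ-value among those nodes. Deletions take O(log n) amortized time, while insertions, key decreases and finding the minimum take O(1).

**Block iteration**

1. Let Δ be the minimum key. Delete all blocks with key Δ, and scan them to collect the external nodes j with δ_j = Δ.
2. Find the set Z of nodes reachable from the collected nodes through external nodes and arcs with c̄′ = 0. Give Z label Δ and add it to S. Delete from the heap any remaining block that meets Z.
3. Scan each deleted block. If it still contains an external node, reinsert it with its recomputed key.
4. Scan the arcs leaving Z, decreasing δ-values and block keys where necessary.

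When S = N, a search from s over the tight arcs produces the new tree.

**Theorem 1:** Without preprocessing, any request can be solved in O(m + κ log κ) time. In particular, a change of origin takes O(m + k log(k+1)) time.

*Proof:* Let x be the smallest true label of an external node. Assume inductively that S consists of the nodes with label less than x.

Every external node j has δ_j ≥ λ_j ≥ x. Take any v with λ_v = x, and a shortest path from s to v. Labels do not decrease along this path. Its first external node j therefore has δ_j = x, and the rest of the path uses only external nodes and arcs of zero reduced cost. Hence Δ = x and v ∈ Z. Conversely, every node of Z is external and is reached at reduced cost x. Thus Z is exactly the set of nodes with label x, which proves correctness.

The searches, arc scans and key decreases take O(m) time in total. Every deletion costs O(log n), including the scans of the block and its possible reinsertion. It remains to count the deletions.

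A block is deleted only when it meets Z. If it then has no external node, it never returns. There are ⌈n/b⌉ deletions of this kind.

Now consider a block that is reinserted. By Property 2, it meets D(w) for some top node w with label Δ. By (2), all of D(w) is now in S, so the block also contains a node outside D(w). It therefore contains the first or the last node of the interval D(w). Charge the deletion to w.

Each top node is charged at most twice, since it can be charged only in the iteration for its own label. The total number of deletions is thus at most ⌈n/b⌉ + 2κ, and the running time is O(m + κ log n).

If κ ≤ √n, then κ log n = O(n) = O(m). Otherwise, log n ≤ 2 log κ. ♦

### 3.3 Finding border arcs without scanning them

To go below O(m), we must avoid reading the arcs of the subtrees that move. From now on, nodes are numbered in preorder of T_r, and all cycles have positive cost.

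Representing tree fragments by intervals and searching the arcs between them geometrically is a known technique. Duan and Pettie (2010) use it for connectivity after failures, and Bilò et al. (2016) for sensitivity of minimum spanning trees. Our static structure is a range tree in the manner of Gabow, Bentley and Tarjan (1984). We also use their *range minimum* result: after linear preprocessing of an array, the minimum of any subarray can be found in O(1) time.

List the arcs as a_1, …, a_m, by nondecreasing head. We need two operations.

- **Split(x)** places a *split point* between a_x and a_{x+1}. The split points divide the list into *zones*.
- **Add(I, y)** assigns the value y to an interval I of nodes. The interval must be disjoint from all those added earlier.

An arc (i, j) whose tail has received the value y has *key* (y + c̄_ij, θ(j)). The *best arc* of a zone is an arc of lexicographically minimum key in that zone, if any of its arcs has a key.

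For an integer β with 2 ≤ β ≤ m, define

$$\ell(\sigma)=1+\log_\beta\max\{1,\ m/\sigma^2\}.$$

**Property 4:** After O(β² m log_β m) preprocessing, any online sequence of at most σ operations, starting with no split points and no added intervals, can be performed in O(σ² ℓ(σ)) total time. The ordered list of zones and their best arcs is available after each operation. The preprocessed data are never modified.

*Proof:* **Static data.** Let H = ⌈log_β m⌉. For h = 0, …, H, divide the arc list into consecutive *cells* of height h. Each has β^h arcs, except possibly the last. The cells form a tree in which each cell has at most β children. A *slab* of a cell u is a union of consecutive children of u.

Fix one ordering of all arcs by nondecreasing tail. For a cell or slab X, let L(X) list its arcs in this order. For every slab X of every cell u, store:

- the number of arcs of X in each prefix of L(u);
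- a range minimum structure on L(X), for the pairs (c̄_ij, θ(j)).

Also store, for each node v, the number of arcs with tail at most v. A cell u has at most β² slabs, each processed in O(|u|) time. The preprocessing therefore takes O(β² mH) time.

The arcs of X with tail in an interval I form a subarray of L(X), which we call the *trace* of I on X. The trace on the root cell is found in O(1) time. Given the trace on u, the prefix counts yield the trace on any slab or child of u in O(1) time. One range minimum query then gives the best arc in that trace.

**Working data.** A cell is *open* if it is the root or contains the arcs on both sides of some split point. The *current slabs* of an open cell are its maximal runs of non-open children with no split point between them. Its *parts* are its open children and its current slabs.

The current slabs partition the arc list, and each lies within one zone. Moreover, a zone contains at most 2H of them. To see this, let u own a current slab of the zone. Since u is open, it is either the root or is not contained in the zone. In both cases it contains the first or the last arc of the zone. There are at most two such cells at each height, and the children of u contained in the zone form a single current slab.

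We maintain the following records, creating them only when needed:

- each open cell stores its parts, and the nonempty traces of the added intervals together with their values;
- each current slab stores its best arc and its zone;
- each zone stores its current slabs and its best arc.

**Add.** Compute the new trace on the root. At an open cell with a nonempty trace, store that trace and compute the traces on all its parts. Recurse into the open children. For each current slab, update its best arc and that of its zone.

**Split.** Nothing is done if the split point already exists. Otherwise, find its zone by scanning the zones, and check whether a_x and a_{x+1} lie in one current slab X. If so, let u be the cell that owns X.

- If the two arcs lie in different children of u, replace X by two slabs.
- If they lie in the same child v, replace X by the newly open cell v and at most two slabs. Then repeat inside v, treating all its children as the slab to be replaced.

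Each new part obtains its traces, or its best arc, from the traces stored at its parent. Finally, divide the slabs of the zone between the two new zones, and recompute their best arcs.

**Time.** Call the replacement of a slab of a cell of height h an *event* at height h. One Split causes at most one event at each height. An event either opens a cell of height h − 1, or places a split point between two adjacent cells of that height. Each cell is opened at most once, and each adjacent pair is separated at most once.

Hence there are at most min{σ, 2⌈m/β^{h−1}⌉} events at height h. Each creates at most three parts. Including the initial slab of the root, the cells of height h thus have O(min{σ, m/β^{h−1}}) parts over the whole sequence.

A part costs O(1), plus O(1) for each nonempty trace of its parent. This cost is paid either when the part is created or when the trace is added. The traces on a cell are disjoint, so a cell of height h has at most min{σ, β^h} nonempty ones. The total cost of the parts is therefore of order

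$$\sum_{h=1}^{H}\min\{\sigma,\ m/\beta^{h-1}\}\cdot\min\{\sigma,\ \beta^h\}. \tag{4}$$

The terms with β^h ≤ σ are bounded by a geometric series with sum at most 2σ². The same holds for the terms with m/β^{h−1} ≤ σ. All other terms have σ < β^h < βm/σ. There are O(ℓ(σ)) of these, and each is at most σ². Thus (4) is O(σ² ℓ(σ)).

The remaining work is O(σ + H) per operation. Since H ≤ ℓ(σ) + 2 log₂ σ, it fits within the same bound. ♦

### 3.4 The algorithm with preprocessing

We implement the ordered iteration of Section 3.1, using a partition of the nodes into intervals called *segments*. Each segment lies entirely inside S or entirely outside it. Initially there is one segment.

To *separate* a node w, cut the segments at the two ends of N(w), and call Split at the two ends of the sublist of arcs with head in N(w). An end of the whole list needs no call. In this way, the heads of a zone always lie in a single segment.

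**Initialization**

- For each raised arc, call Split on both sides of it, so that it forms a zone by itself.
- Separate the head of each raised tree arc.
- Record, for each segment, the root of the tree of T° containing it. This is the deepest root x of T° for which N(x) contains the segment. Segments created later inherit this record.
- Hang s with label 0, as described next.

**Hanging w with label Δ**

- Separate w.
- Take each external segment I ⊆ N(w) that lies in the same tree of T° as w. Give it label Δ, place it in S, and call Add(I, Δ).

**Selecting the next arc**

- Merge the ordered lists of zones and segments to identify the zones with external heads.
- Take their best arcs. If one of them is raised, add its cost increase to the first component of its key.
- Select an arc (v, w) with minimum resulting key, and hang w with the first component of that key as its label.

The algorithm stops when no external segment remains.

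**Theorem 2:** Suppose that all cycles of G have positive cost, and let β be an integer with 2 ≤ β ≤ m. After O(β² m log_β m) preprocessing of G and T_r, every request can be solved in worst-case time

$$O\!\left(\kappa^2\left(1+\log_\beta\max\{1,\ m/\kappa^2\}\right)\right).$$

The output consists of:

- the k lost arcs, and k arcs whose insertion in their place turns T_r into a shortest path tree rooted at s (no smaller exchange is possible);
- a table of size O(κ) from which any distance from s is obtained in O(log(κ+1)) time.

*Proof:* The preorder numbers, the intervals N(w) and the numbering θ take O(m) time. The rest of the preprocessing is that of Property 4.

A node of N(w) belongs to D(w) exactly when it lies in the same tree of T° as w. Hence hanging w adds precisely D(w) \ S to S.

The border arcs are exactly the arcs that have a key and lie in a zone with external heads. A raised arc is alone in its zone, so its old cost cannot hide another arc. After the correction of its key, the selection is therefore that of the ordered iteration. By Property 3, the labels are correct and at most κ nodes are hung.

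There are at most 1 + 2f + 2κ segments, and at most that many calls to Add, all on disjoint intervals. There are at most 4f + 2κ calls to Split. Property 4 applies with σ = 10κ and gives time O(κ² ℓ(κ)).

Recording the roots during initialization takes O(κ²) time. Each hanging and each selection needs O(κ) further time. This proves the time bound for the labels.

The final list of labelled segments is the required table. A binary search gives λ_v, and (1) gives the distance.

Finally, by Property 3 the head of every lost arc is hung. For each hung node w ≠ r, use the table to test whether (p(w), w) is tight, and report it as lost if it is not. For each hung node w ≠ s that has no tight entering arc in T_r, insert the arc selected for w. By Property 1, the result is a shortest path tree that drops only the lost arcs. Both trees have n − 1 arcs, so exactly k arcs are inserted. ♦

**Corollary 1:** Suppose that all cycles have positive cost. A change of origin from r to any s ≠ r takes

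- O(k² log(2 + m/k²)) time after O(m log n) preprocessing;
- O(k²) time after O(m^{1+ε}) preprocessing, for any fixed ε with 0 < ε ≤ 1.

In both cases, the time can also be kept within O(m + k log(k+1)).

*Proof:* Here f = 0, and k ≥ 1 because (p(s), s) is lost. Take β = 2 and β = ⌈m^{ε/2}⌉, respectively. For the last claim, alternate the steps of this algorithm with those of Theorem 1, and stop when either finishes. If the latter finishes first, Property 1 gives a minimum exchange in O(m) further time. ♦

### 3.5 Limits to further improvement

Any shortest path problem with nonnegative costs on n nodes is a reoptimization problem with k ≤ n. It suffices to add a root r, with zero-cost arcs to all nodes and sufficiently expensive arcs back. Replacing the bound of Theorem 1 by O(m) + o(k log k) would therefore give O(m) + o(n log n) for the general problem.

For Theorem 2, we use the *online matrix–vector (OMv) conjecture* of Henzinger et al. (2015). An algorithm may preprocess a Boolean q × q matrix M in polynomial time. It then receives q Boolean vectors x, and must output each Boolean product Mx before seeing the next vector. The conjecture says that these products cannot be computed in total time O(q^{3−ε}), for any ε > 0.

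**Theorem 3:** The following statements hold even when all arc costs are positive.

1. Under the OMv conjecture, no algorithm with polynomial preprocessing solves all requests, including those with raised arcs, in O(κ^{2−ε} m^{o(1)} + m^{1−ε}) time, for any fixed ε with 0 < ε < 1.
2. Suppose that changes of origin alone can be solved in k^γ m^{o(1)} time after m^{1+o(1)} preprocessing, where γ ≥ 1. Then the min-plus product of two real q × q matrices can be computed in q^{1+γ+o(1)} time.

*Proof:* For the first statement, take nodes r, y_1, …, y_q, z_1, …, z_q, and the following arcs:

- (r, y_j) of cost 1, for every j;
- (y_j, z_i) of cost 1, whenever M_ij = 1;
- (r, z_i) of cost 3, for every i;
- (v, r) of cost 1, for every v ≠ r.

Given a vector x, keep the origin r and raise (r, y_j) to cost 2 whenever x_j = 0. The distance to z_i is then 2 if (Mx)_i = 1, and 3 otherwise. All distances can be read from the new tree in O(q) time. Since κ = O(q) and m = O(q²), the assumed algorithm would process q vectors in q^{3−ε+o(1)} time.

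For the second statement, add constants to the two matrices P and Q so that all entries lie in an interval [1, U]. Create arcs (x_i, y_j) of cost P_ij and arcs (y_j, z_l) of cost Q_jl. Join a root r to every other node in both directions, at cost 2U.

The star at r is a shortest path tree, and the distance from x_i to z_l is min_j (P_ij + Q_jl). The q origins x_i therefore yield the whole product. Each has k = O(q), and m = O(q²). ♦

The second statement is not an impossibility result, since truly subcubic algorithms for all-pairs shortest paths have recently appeared (Alman and Vassilevska Williams, 2026). It does show that, with almost linear preprocessing, a bound almost linear in k would give almost quadratic min-plus multiplication.

We close with cycles of zero cost, which Nguyen, Pallottino and Scutellà handle by shrinking. For f = 0, shrinking also extends the distance table of Theorem 2 to graphs that contain such cycles.

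During preprocessing, contract each strongly connected component of the graph of arcs with c̄ = 0. Use the reduced costs as costs, discard loops, and keep a cheapest arc among parallel ones. Labels are constant on each component and are preserved by the contraction. All remaining cycles have positive cost.

For each component not containing r, keep the arc of T_r that enters its first node in preorder. The tail of this arc lies in a component with an earlier first node, so the kept arcs form a zero-cost spanning tree of the contracted graph. They are a subset of T_r, and thus at most k of them are lost. Theorem 2 then gives the distances within the same bounds, with κ = k + 1. In this case we make no claim of a minimum exchange inside the contracted components. Theorem 1 still supplies a complete tree.

## 4 References

Alman, J. and Vassilevska Williams, V. (2026). "Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs", arXiv:2610.06783.

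Bilò, D., Gualà, L., Leucci, S. and Proietti, G. (2016). "Multiple-edge-fault-tolerant approximate shortest-path trees", *Proc. STACS*.

Cabello, S., Chambers, E. W. and Erickson, J. (2013). "Multiple-source shortest paths in embedded graphs", *SIAM Journal on Computing*, 42, 1542–1571.

Duan, R., Mao, J., Mao, X., Shu, X. and Yin, L. (2025). "Breaking the sorting barrier for directed single-source shortest paths", *Proc. STOC*; arXiv:2504.17033.

Duan, R., Mao, X., Shu, X. and Yin, L. (2026). "A faster directed single-source shortest path algorithm", *Proc. ICALP*, 81:1–81:23.

Duan, R. and Pettie, S. (2010). "Connectivity oracles for failure prone graphs", *Proc. STOC*, 465–474.

Eppstein, D. (2000). "Clustering for faster network simplex pivots", *Networks*, 35, 173–180.

Florian, M., Nguyen, S. and Pallottino, S. (1981). "A dual simplex algorithm for finding all shortest paths", *Networks*, 11, 367–378.

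Fredman, M. L. and Tarjan, R. E. (1987). "Fibonacci heaps and their uses in improved network optimization algorithms", *Journal of the ACM*, 34, 596–615.

Gabow, H. N., Bentley, J. L. and Tarjan, R. E. (1984). "Scaling and related techniques for geometry problems", *Proc. STOC*, 135–143.

Gallo, G. and Pallottino, S. (1982). "A new algorithm to find the shortest paths between all pairs of nodes", *Discrete Applied Mathematics*, 4, 23–35.

Grishin, V. and Zabokritskiy, A. L. (2026). "Improved bounds for directed SSSP in sparse and intermediate-density graphs", arXiv:2611.26453.

Henzinger, M., Krinninger, S., Nanongkai, D. and Saranurak, T. (2015). "Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture", *Proc. STOC*, 21–30.

Klein, P. N. (2005). "Multiple-source shortest paths in planar graphs", *Proc. SODA*, 146–155.

Li, S. and Li, Y. (2019). "Semi-dynamic shortest-path tree algorithms for directed graphs with arbitrary weights", arXiv:1903.01756.

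Narváez, P., Siu, K.-Y. and Tzeng, H.-Y. (2001). "New dynamic SPT algorithm based on a ball-and-string model", *IEEE/ACM Transactions on Networking*, 9, 706–718.

Nguyen, S., Pallottino, S. and Scutellà, M. G. (1999). *A new dual algorithm for shortest path reoptimization.* Technical Report TR-99-14, Dipartimento di Informatica, Università di Pisa.
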